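\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={5.8in, 8.6in}]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{On the minimal time for controlling waves from a convex wall\\ in non-cylindrical domains of any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
We study the wave equation in a domain of $\R^n$, $n\ge2$, lying between a moving wall, which carries a Dirichlet control, and a moving obstacle, which carries none. Both boundaries are smooth and timelike, and no light line is tangent to the obstacle to infinite order. If the wall is strongly convex along light lines, we prove that the system is exactly controllable in every time larger than the escape time $T^*$ of the reflected rays, and in no time smaller than $T^*$. The obstacle need not be star-shaped, and its motion need not be slow, periodic or analytic. The main step is a uniqueness theorem which comes from the topology of the space of rays. The case $T=T^*$ is left open for $n\ge2$. For $n=1$ we settle it for uniformly timelike Lipschitz boundaries and globally Lipschitz lower order terms.
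\end{abstract}

\section{Introduction and preliminaries}

This paper is about the time needed to control waves from one part of the boundary of a moving domain. For $t\in\R$, let $D_t\subset\R^n$ be a bounded open set, let $O_t\subset D_t$ be compact, and let $\Omega_t=D_t\setminus O_t$. We set
\[
D=\{(t,x):x\in D_t\},\qquad X=\{(t,x):x\notin O_t\},\qquad Q=D\cap X,\qquad \Gamma=\partial D .
\]
We call $\Gamma$ the wall and $O_t$ the obstacle. With $Q_T$ and $\Gamma_T$ the parts of $Q$ and $\Gamma$ where $0<t<T$, the system under study is
\begin{equation}\label{control}
\left\{
\begin{array}{ll}
\Box y:=y_{tt}-\Delta y=0 & \text{in } Q_T,\\
y=u \ \text{ on }\Gamma_T,\qquad y=0 & \text{on }\partial X\cap\{0<t<T\},\\
y(0)=y_0,\quad y_t(0)=y_1 & \text{in }\Omega_0,
\end{array}
\right.
\end{equation}
where $u$ is the control.

In dimension one, the domain is an interval $(\alpha(t),\beta(t))$ with $\alpha(0)=0$ and $\beta(0)=1$. The endpoint $\alpha$ plays the role of the wall and $\beta$ that of the obstacle. Endpoints with constant speed were treated in \cite{Cui,Sun,Sengouga}, and a more general motion of one endpoint in \cite{Haak}. Write $z^\pm(t)=t\pm z(t)$ and
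\begin{equation}\label{T1}
T^*=(\alpha^+)^{-1}\circ\beta^+\circ(\beta^-)^{-1}(0).
\end{equation}
For two smooth timelike curves, Shao \cite{Shao} showed that controllability holds for $T>T^*$, also with lower order terms, and that this time is optimal. For the free equation and $C^1$ curves, Mokhtari \cite{Mokhtari} obtained controllability exactly when $T\ge T^*$, by solving along characteristics. The number \eqref{T1} is the last time at which a reflected characteristic issued from $t=0$ reaches the controlled endpoint. Our aim is to show that the same geometric quantity is the threshold in every dimension.

For moving domains with $n\ge2$, the results we know give sufficient conditions only. Bardos and Chen \cite{BC} treated expanding domains with interior controls, and Milla Miranda \cite{MM} self-similar domains. Nunes \cite{Nunes} considered a moving wall around a fixed star-shaped obstacle. The closest result is again due to Shao \cite{Shao}; see \cite{Jena} for interior controls. He allows any smooth timelike boundary and smooth lower order terms. For a chosen point $(t_0,x_0)$, he requires
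\begin{equation}\label{shaotime}
T>\sup_{x\in\partial\Omega_0}|x-x_0|+\sup_{x\in\partial\Omega_T}|x-x_0| ,
\end{equation}
and the obstacle can be left uncontrolled only if it satisfies a space-time star-shapedness condition with respect to $(t_0,x_0)$.

In a fixed domain, the sharp time is given by the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}, which was extended to moving control regions in \cite{LLTT}. The proof has two steps. Propagation of singularities first shows that the solutions which the boundary does not see form a finite dimensional space. This space is then shown to be trivial, because $\partial_t$ acts on it. The second step needs invariance under time translations, as stressed in \cite[Remark 1.1]{LLTT}, and for time-dependent potentials the geometric condition is in fact not sufficient \cite{LLZ}. In a fixed domain one can also compare the control time with twice the largest distance to the control region \cite{LL}. That argument uses the fact that a signal can go back along its own path, which is lost when the boundary moves (see \cite{ER} for related accessibility questions).

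We replace the second step by a topological argument. Let the rays cross the wall freely. The rays that start inside the wall at time $0$, and those that end inside it at time $T$, form two disjoint compact sets. We show that these sets are separated by a family of rays which can be deformed to infinity. An unseen solution vanishes along this family by Holmgren's theorem. Its support therefore splits into two pieces, neither of which extends from $t=0$ to $t=T$, and this forces it to be zero.

We use the following notations. All solutions are real valued.
\begin{itemize}
\item $y[t]=(y(t),y_t(t))$, and $X_I=X\cap\{t\in I\}$ for an interval $I$.
\item $\mathcal H_t=\{h\in H^1(\Omega_t):h=0\text{ on }\partial O_t\}\times L^2(\Omega_t)$ is the energy space, and $\mathcal E_t=H^1_0(\R^n\setminus O_t)\times L^2(\R^n\setminus O_t)$.
\item $\langle\xi,\xi\rangle=\xi_0^2-|\xi'|^2$ is the Minkowski form and $\nabla=(\partial_t,-\nabla_x)$, so that $\Box=\dv\nabla$. A light line is a line $t\mapsto(t,x+tv)$ with $|v|=1$.
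\item $\partial_\nu\phi=\nu_t\phi_t-\nu_x\cdot\nabla_x\phi$, where $\nu$ is the outward Euclidean unit normal to $Q$.
\item The constant $C$ may change at each occurrence.
\end{itemize}
Except in Theorem \ref{oned} and its proof, $n\ge2$ and we make two assumptions.
\begin{itemize}
\item[(A1)] $D_0$ has a $C^\infty$ boundary, $O_0$ is the closure of a smooth open set (possibly empty or disconnected), and $\Omega_0$ is connected. The sets $D_t,O_t$ are the images of $D_0,O_0$ under the flow of a $C^\infty$ field $V(t,x)$ with $|V|<1$, compactly supported in $x$ on bounded time intervals.
\item[(A2)] No light line has a contact of infinite order with $\partial X$.
\end{itemize}
The existence of $V$ only means that the boundaries move smoothly with normal speed less than one: take for $V$ an extension of the normal velocity. Assumption (A2) is the usual one in \cite{BLR,LLTT}.

If $\mathcal U\subset\R^{1+n}$ is open, we call $w\in L^2(X\cap\mathcal U)$ a \emph{weak solution} in $X\cap\mathcal U$ if $\int_{X\cap\mathcal U}w\,\Box\phi=0$ for all $\phi\in C_c^\infty(\mathcal U)$ vanishing on $\partial X$. This expresses $\Box w=0$ together with $w|_{\partial X}=0$. We shall use four classical facts.
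\begin{itemize}
\item[(F1)] \emph{The mixed problem} (\cite[Section 24.1]{H3}; see also \cite{CS,Shao}). In $X$ and in $Q$, the homogeneous Dirichlet problem with Cauchy data in $H^1_0\times L^2$ and source in $L^2$ is well posed in both time directions, with an energy estimate on bounded time intervals. Supports spread at speed at most one. Data and sources in $C_c^\infty$ give solutions smooth up to the boundary. In $Q$, the trace $\partial_\nu\phi\in L^2(\Gamma_T)$ depends continuously on the data and the source.

\item[(F2)] \emph{Rays} (\cite{MS}, \cite[Section 24.3]{H3}). Under (A2), for $p\in\ov X$ and $v\in\Sp$ there is a unique generalized bicharacteristic of $\Box$ in $\ov X$ through the covector $(1,-v)$ at $p$. Its projection is the graph of a $1$-Lipschitz map $\gamma_{p,v}:\R\to\R^n$, called a \emph{ray}, which follows a light line away from $\partial X$. The opposite covector gives the same ray. The map $(p,v)\mapsto\gamma_{p,v}$ is continuous for locally uniform convergence. Note that rays are reflected by the obstacle only, and pass through the wall.

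\item[(F3)] \emph{Propagation of singularities} (\cite{MS}, \cite[Theorem 24.5.3]{H3}). The boundary wave front set of a weak solution in $X\cap\mathcal U$ is a union of generalized bicharacteristics, maximally extended over $\mathcal U$. Over $X$ it is the usual wave front set. The solution is smooth up to the boundary near any point over which this set is empty.

\item[(F4)] \emph{Holmgren's theorem} (\cite[Theorem 8.6.5]{H1}). A distribution solution of $\Box w=0$ which vanishes on one side of a smooth non-characteristic hypersurface vanishes near it.
\end{itemize}

\section{Main results}

For $(y_0,y_1)\in L^2(\Omega_0)\times H^{-1}(\Omega_0)$ and $u\in L^2(\Gamma_T)$, system \eqref{control} is solved by transposition. By (F1), there are unique $y\in L^2(Q_T)$ and $y[T]\in L^2(\Omega_T)\times H^{-1}(\Omega_T)$ such that
\begin{equation}\label{transp}
\int_{Q_T}y\,\Box\phi=\Big[(y,\phi_t)_{L^2(\Omega_t)}-(y_t,\phi)_{H^{-1},H_0^1}\Big]_{t=0}^{t=T}+\int_{\Gamma_T}u\,\partial_\nu\phi
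\end{equation}
for every $\phi$ of finite energy with $\phi=0$ on $\partial Q$ and $\Box\phi\in L^2(Q_T)$. By Green's formula, a finite energy solution of \eqref{control} is a solution in this sense.

\subsection{Controllability results}

\begin{definition}
System \eqref{control} is exactly controllable at time $T$ \emph{in $L^2\times H^{-1}$} if any initial state in this space can be steered to any final state in it by some $u\in L^2(\Gamma_T)$. It is exactly controllable \emph{in the energy space} if any state of $\mathcal H_0$ can be joined to any state of $\mathcal H_T$ by a finite energy solution. In that case the control is the trace $u=y|_{\Gamma_T}\in H^{1/2}(\Gamma_T)$.
\end{definition}

Near $\Gamma$, write $D=\{\rho>0\}$ with $\rho$ smooth and $d\rho\ne0$. We say that the wall is \emph{strongly convex along light lines} if
\begin{itemize}
\item[(C1)] $\rho''(\xi,\xi)<0$ for every $\xi\neq0$ tangent to $\Gamma$ with $\langle\xi,\xi\rangle=0$;
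\item[(C2)] the intersection of each light line with $\ov D$ is connected or empty.
\end{itemize}
These conditions do not involve the obstacle. The escape time is
\begin{equation}\label{Tstar}
T^*=\sup\big\{\tau\ge0:\text{ some ray satisfies }\gamma(t)\in\ov{D_t}\text{ for all }t\in[0,\tau]\big\}\in(0,\infty].
\end{equation}
In the one-dimensional setting, the same definition gives \eqref{T1}. Our main result is the following.

\begin{theorem}\label{main}
Let $n\ge2$, and assume {\rm(A1), (A2), (C1)} and {\rm(C2)}.
\begin{enumerate}
\item[(i)] If $T>T^*$, system \eqref{control} is exactly controllable at time $T$, both in the energy space and in $L^2\times H^{-1}$. Moreover, the finite energy solutions of $\Box\phi=0$ in $Q$, $\phi=0$ on $\partial Q$, satisfy
\begin{equation}\label{obs}
\|\phi[0]\|_{H_0^1(\Omega_0)\times L^2(\Omega_0)}\le C\|\partial_\nu\phi\|_{L^2(\Gamma_T)} .
\end{equation}
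\item[(ii)] If $T<T^*$, there is an initial state in $H^1_0(\Omega_0)\times L^2(\Omega_0)$ which no control in $L^2(\Gamma_T)$ steers to $(0,0)$ at time $T$.
\end{enumerate}
In particular, the system is exactly controllable in some time if, and only if, $T^*<\infty$.
\end{theorem}

\begin{example}
Conditions (C1) and (C2) hold for a fixed convex wall with positive principal curvatures. They also hold for $D_t=\{|x|<a(t)\}$ when $|a'|<1$ and $(a^2)''<2$, since $\rho=a(t)^2-|x|^2$ has second derivative $(a^2)''-2$ along every light line. Inside such a wall, the theorem applies to any obstacle satisfying (A1) and (A2).

The time \eqref{shaotime} is not sharp even for star-shaped obstacles. In the fixed annulus $r<|x|<1$ it requires $T>2$, whereas $T^*=2\sqrt{1-r^2}$.
\end{example}

Without convexity, we obtain controllability under the condition
\begin{equation}\label{G}
\text{no ray satisfies both }\gamma(0)\in\ov{D_0}\text{ and }\gamma(T)\in\ov{D_T}.
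\end{equation}

\begin{theorem}\label{general}
Let $n\ge2$, and assume {\rm(A1), (A2)} and \eqref{G}. Then system \eqref{control} is exactly controllable at time $T$ in the energy space.
\end{theorem}

\begin{remark}
Suppose that all the sets $D_t$, $t\ge0$, lie in one closed ball, and that every ray issued from $\ov{\Omega_0}$ eventually leaves it. By (F2) and compactness, they all do so before a common time, and none comes back. Hence \eqref{G} holds for large $T$, whatever the shape of the wall.
\end{remark}

We do not decide the case $T=T^*$ when $n\ge2$. In dimension one we can, and the controllability criterion of \cite{Mokhtari} extends to rougher boundaries and to semilinear equations.

\begin{theorem}\label{oned}
Let $\alpha<\beta$ be Lipschitz on $[0,\infty)$ with constants less than $1$, with $\alpha(0)=0$ and $\beta(0)=1$. Let $g(t,x,\zeta)$ be measurable in $(t,x)$ and uniformly Lipschitz in $\zeta\in\R^3$, with $g(\cdot,\cdot,0)\in L^2_{\rm loc}(\R^2)$. The system
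\[
y_{tt}-y_{xx}=g(t,x,y,y_t,y_x),\qquad y(t,\alpha(t))=u(t),\qquad y(t,\beta(t))=0,
\]
is exactly controllable at time $T$ in the energy space, with $u\in H^1(0,T)$, if, and only if, $T$ is at least the time $T^*$ of \eqref{T1}. For $T=T^*$ the control is unique.
\end{theorem}

\subsection{Uniqueness result}

Theorems \ref{main} and \ref{general} rest on the next statement. It says that a nonzero wave cannot be confined both at time $0$ and at time $T$ unless some ray is.

\begin{theorem}\label{unique}
Let $n\ge2$, and assume {\rm(A1), (A2)} and \eqref{G}. Let $I\supset[0,T]$ be an open interval and let $w$ be a weak solution in $X_I$ which vanishes for large $|x|$. If $w$ vanishes near every point of
\[
\{0\}\times(\R^n\setminus\ov{D_0})\qquad\text{and of}\qquad\{T\}\times(\R^n\setminus\ov{D_T}),
\]
then $w=0$.
\end{theorem}

\section{Construction of the separating function}\label{construction}

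In this section the hypotheses of Theorem \ref{unique} are in force. Our goal is the following proposition.

\begin{proposition}\label{separating}
There is a continuous function $\Lambda:\ov X\cap\{0\le t\le T\}\to\R$ such that
\begin{enumerate}
\item[(a)] $\Lambda=0$ on $\{0\}\times\ov{\Omega_0}$ and $\Lambda=1$ on $\{T\}\times\ov{\Omega_T}$;
\item[(b)] $w$ vanishes near every point $p\in X_{(0,T)}$ with $\Lambda(p)\notin\mathbb Z$.
\end{enumerate}
\end{proposition}

Let $\mathcal R$ be the set of rays restricted to $[0,T]$, with the uniform distance, and let
\[
\mathcal A=\{\gamma\in\mathcal R:\gamma(0)\in\ov{D_0}\},\qquad
\mathcal B=\{\gamma\in\mathcal R:\gamma(T)\in\ov{D_T}\}.
\]
These sets are continuous images of $\ov{\Omega_0}\times\Sp$ and $\ov{\Omega_T}\times\Sp$. They are therefore compact and, since $n\ge2$, connected. They are disjoint by \eqref{G}, so
\[
\theta(\gamma)=\frac{\dist(\gamma(0),D_0)}{\dist(\gamma(0),D_0)+\dist(\gamma(T),D_T)}
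\]
is continuous on $\mathcal R$. It equals $0$ on $\mathcal A$ and $1$ on $\mathcal B$.

The rays with $\gamma(0)\notin D_0$ are all straight during a common short time. Hence $\gamma\mapsto(\gamma(0),\dot\gamma(0))$ is a homeomorphism from this closed subset of $\mathcal R$ onto $(\R^n\setminus D_0)\times\Sp$, and we identify the two sets. In this way $\mathcal R\setminus(\mathcal A\cup\mathcal B)$ becomes an open subset of $\R^n\times\Sp$. For large $R$ it contains the connected set $\{|x|>R\}\times\Sp$. Let $\mathcal G$ be the component containing that set. Then $\mathcal G$ is open and path connected, and $\partial\mathcal G\subset\mathcal A\cup\mathcal B$. We fix $e\in\Sp$.

\begin{lemma}\label{touch}
The closure of $\mathcal G$ meets both $\mathcal A$ and $\mathcal B$.
\end{lemma}

\begin{proof}
Let $m(t)=\max\{x\cdot e:x\in\ov{D_t}\}$. Since $|V|<1$, the function $m$ is $1$-Lipschitz. Choose points $x_0\in\ov{D_0}$ and $x_T\in\ov{D_T}$ which realize $m(0)$ and $m(T)$. For $s\ge0$, consider the light segments
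\[
t\mapsto x_0+(s+t)e,\qquad t\mapsto x_T+(s+T-t)e,\qquad 0\le t\le T .
\]
Both satisfy $x\cdot e\ge m(t)+s$, so they miss the obstacle and are rays. For $s>0$ they lie outside $\mathcal A\cup\mathcal B$, and they go to infinity with $s$. Thus they belong to $\mathcal G$. For $s=0$, the first is in $\mathcal A$ and the second in $\mathcal B$.
\end{proof}

The next lemma shows that $\mathcal G$ separates $\mathcal A$ from $\mathcal B$. The use of maps into the circle for separation properties goes back to Eilenberg \cite{Eil}.

\begin{lemma}\label{lift}
There is a continuous $\vartheta:\mathcal R\to\R$ with $\vartheta=0$ on $\mathcal A$, $\vartheta=1$ on $\mathcal B$, and $\vartheta\in\mathbb Z$ outside $\mathcal G$.
\end{lemma}

\begin{proof}
On $\R^n\times\Sp$, set $\Theta=e^{2\pi i\theta}$ in $\mathcal G$ and $\Theta=1$ elsewhere. This function is continuous, because $\theta\in\{0,1\}$ on $\partial\mathcal G$. Fix $x_*\in D_0$. The homotopy $\Theta(x_*+s(x-x_*),v)$, $0\le s\le1$, joins the constant $1$ to $\Theta$. Lifting it, we obtain a continuous real function $\vartheta$ on $\R^n\times\Sp$ with
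\[
e^{2\pi i\vartheta}=\Theta,\qquad \vartheta=0\ \text{ on }\{x_*\}\times\Sp .
\]
It is integer valued outside $\mathcal G$. The set $\ov{D_0}$ is connected, since $\ov{\Omega_0}$ is connected and meets every component of $O_0$. Hence $\vartheta=0$ on $\ov{D_0}\times\Sp$.

We now view $\vartheta$ as a function of the rays with $\gamma(0)\notin D_0$, and extend it by $0$ to $\mathcal A$. The two definitions agree on the intersection of these closed sets. So $\vartheta$ is continuous on $\mathcal R$, and integer valued outside $\mathcal G$.

On the connected set $\ov{\mathcal G}$, the difference $\vartheta-\theta$ is a constant integer. This constant is $0$ because $\ov{\mathcal G}$ meets $\mathcal A$. Thus $\vartheta=1$ on the non-empty set $\ov{\mathcal G}\cap\mathcal B$. As $\vartheta$ is integer valued on the connected set $\mathcal B$, it equals $1$ there.
\end{proof}

It remains to see that $w$ vanishes along the rays of $\mathcal G$. We use a known consequence of Holmgren's theorem, which is the classical counterpart of the timelike tube theorem \cite{Bor,SW}. We prove the version we need. For $\kappa<1$, a \emph{$\kappa$-curve} is the graph of a $\kappa$-Lipschitz map from a compact time interval to $\R^n$.

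\begin{lemma}\label{tube}
Let $c:[0,1]\times[0,T]\to X_I$ be continuous, and suppose that each $c_s=c(s,\cdot)$ is an injective parametrization of a $\kappa$-curve. If the curve $c_0$ and the endpoints of all the curves $c_s$ avoid $S=\supp w$, then $c_1$ avoids $S$.
\end{lemma}

\begin{proof}
Choose $r>0$ such that the closed $r$-neighbourhood of the image of $c$ lies in $X_I$, and all the endpoints are at distance more than $r$ from $S$. Suppose that $c_1$ meets $S$. By continuity, there is $s$ for which $d=\dist(c_s,S)$ satisfies $0<d<r/10$. Write $c_s$ as the graph of $x_s:[a,b]\to\R^n$. By mollification, choose a smooth $\kappa$-Lipschitz map $\tilde x$ with $|\tilde x-x_s|\le d/2$ on $[a,b]$. Its graph avoids $S$.

A point of $S$ at distance $d$ from $c_s$ has its time coordinate in $(a,b)$, since otherwise it would be within $3d$ of an endpoint. Consequently
\[
\mu=\min\{|x-\tilde x(t)|:(t,x)\in S,\ a\le t\le b\}
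\]
exists and satisfies $0<\mu\le3d$. It is attained at a point $p\in S$ with $a<t<b$, since otherwise $p$ would be within $4d$ of an endpoint. Near $p$, the solution $w$ vanishes where $|x-\tilde x(t)|<\mu$. The boundary of this tube has conormal $(-\tilde x'(t)\cdot\omega,\omega)$ with $|\omega|=1$, so it is non-characteristic. By (F4), $p\notin S$, which is a contradiction.
\end{proof}

Rays have speed one and may touch the obstacle, so Lemma \ref{tube} does not apply to them directly. One deformation removes both difficulties.

\begin{lemma}\label{push}
There is a smooth vector field whose flow $\Psi_\sigma$ has the following property. For every small $\sigma>0$ there is $\kappa<1$ such that $\Psi_\sigma$ maps the graph of each $\gamma\in\mathcal R$ onto a $\kappa$-curve contained in the open set $X_I$.
\end{lemma}

\begin{proof}
The field $Z=(1,V)$ is tangent to $\partial X$. Let $N$ be a smooth compactly supported field which points strictly into $X$ along $\partial X\cap\{-1\le t\le T+1\}$. Let $\Psi_\sigma$ be the flow of $e^{\lambda t}Z+N$. For fixed $\lambda$ and small $\sigma>0$, it maps $\ov X\cap\{0\le t\le T\}$ into $X_I$.

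For $\xi=(1,v)$ with $|v|\le1$, we have
\[
\frac12\frac{d}{d\sigma}\Big|_{\sigma=0}\langle d\Psi_\sigma\xi,d\Psi_\sigma\xi\rangle
=e^{\lambda t}\big(\lambda(1-V\cdot v)+\langle\partial_\xi Z,\xi\rangle\big)+\langle\partial_\xi N,\xi\rangle .
\]
On $[0,T]\times\R^n$ we have $\sup|V|<1$. We can thus fix $\lambda$ so that the right-hand side is at least $1$ there. For small $\sigma>0$ it follows, uniformly, that $\langle d\Psi_\sigma\xi,d\Psi_\sigma\xi\rangle\ge\sigma$ and that the time component of $d\Psi_\sigma\xi$ lies in $[1/2,2]$. Taking $\xi=(1,\dot\gamma(t))$ gives the result with $\kappa^2=1-\sigma/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{separating}]
Set $\Lambda(p)=\vartheta(\gamma_{p,e})$. This function is continuous by (F2), and (a) follows from Lemma \ref{lift}.

Let $p\in X_{(0,T)}$ with $\Lambda(p)\notin\mathbb Z$. Choose a closed ball $P\subset X_{(0,T)}$ centred at $p$ on which $\Lambda\notin\mathbb Z$. Then $\gamma_{q,e}\in\mathcal G$ for all $q\in P$. Take a ray $\gamma_\infty\in\mathcal G$ so far away that its graph avoids $\supp w$, and join it to $\gamma_{p,e}$ by a path in $\mathcal G$. This path and the rays $\gamma_{q,e}$, $q\in P$, form a compact path connected set $\mathcal C\subset\mathcal G$.

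By the hypothesis on $w$, the endpoints of the graphs of the rays of $\mathcal C$ form a compact set disjoint from $\supp w$. For small $\sigma>0$, the images under $\Psi_\sigma$ of these endpoints and of the graph of $\gamma_\infty$ still avoid $\supp w$, and $q=\Psi_{-\sigma}(p)$ belongs to $P$. Apply Lemmas \ref{push} and \ref{tube} to a path in $\mathcal C$ from $\gamma_\infty$ to $\gamma_{q,e}$. They show that the image under $\Psi_\sigma$ of the graph of $\gamma_{q,e}$ avoids $\supp w$. This image contains $p$, which proves (b).
\end{proof}

\section{Proof of main results}

\subsection{Proof of the uniqueness theorem}

We first note that a weak solution $\tilde w$ in $X_J$ which vanishes on $X_{J'}$, for some non-empty open interval $J'\subset J$, is zero. Indeed, fix $\tau\in J'$ and let $f\in C_c^\infty(X_J)$ be supported in $\{t<\tau\}$. By (F1), there is a smooth solution of $\Box\phi=f$, $\phi|_{\partial X}=0$, which vanishes before the support of $f$. Cutting $\phi$ off at times in $J'$ later than $\tau$ gives a test function, and so $\int\tilde wf=0$. The times $t>\tau$ are treated symmetrically.

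Now let $S$ be the support in $\R^{1+n}$ of $w\mathbf 1_{X_{(0,T)}}$. It is a compact subset of $\ov X\cap\{0\le t\le T\}$. By Proposition \ref{separating}(b), $w=0$ almost everywhere on the relatively open set $\{\Lambda\notin\mathbb Z\}$. Hence $\Lambda$ is integer valued on $S$, and
\[
S_0=S\cap\{\Lambda=0\},\qquad S_1=S\cap\{\Lambda\neq0\}
\]
are disjoint compact sets. By Proposition \ref{separating}(a) and the hypothesis on $w$, the set $S_0$ does not meet $\{t=T\}$ and $S_1$ does not meet $\{t=0\}$.

Choose $\chi\in C_c^\infty(\R^{1+n})$ equal to $1$ near $S_0$ and to $0$ near $S_1$. Since $\chi$ is locally constant near $S$, both $\chi w$ and $(1-\chi)w$ are weak solutions in $X_{(0,T)}$. The first vanishes for $t$ near $T$, and the second for $t$ near $0$. Both are therefore zero. So $w=0$ in $X_{(0,T)}$, and hence in $X_I$. This proves Theorem \ref{unique}. \qed

\subsection{Proof of the controllability theorems}

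We begin with the necessary part.

\begin{proposition}\label{necessary}
Suppose that a ray satisfies $\gamma(0)\in\Omega_0$ and $\gamma(t)\in D_t$ for all $t\in[0,T]$. Then the conclusion of Theorem \ref{main}(ii) holds.
\end{proposition}

\begin{proof}
Let $x_0=\gamma(0)$ and $v=\dot\gamma(0)$. Take an initial state in $H_0^1\times L^2$ which coincides near $x_0$ with the Cauchy data of the plane wave $|t-v\cdot(x-x_0)|$. Whatever the control, $y$ equals this plane wave near $(0,x_0)$, by finite speed of propagation. So the bicharacteristic over $\gamma$ lies in the wave front set of $y$ for small $t>0$.

Suppose that $y[T]=0$. By \eqref{transp}, the extension of $y$ by zero for $t>T$ is a weak solution in $X\cap\mathcal U$, where $\mathcal U=D\cap\{t>0\}$. The graph of $\gamma$ stays in $\mathcal U$ until some time larger than $T$. By (F3), the extension is singular at a point where $t>T$, which is absurd.
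\end{proof}

For the sufficient part, we solve the equation in all of $X$ and restrict the solution to $Q$. This is Russell's method \cite{Russell}, in the form based on smoothing due to Littman \cite{Littman}. Let $U(t,s):\mathcal E_s\to\mathcal E_t$ be the propagator of the Dirichlet problem in $X$, and let $R_t:\mathcal E_t\to\mathcal H_t$ be the restriction. For $\delta\ge0$, set $K_t^\delta=\{x:\dist(x,D_t)\le\delta\}$.

\begin{lemma}\label{compact}
Let $s\neq t$ and $\delta\ge0$. If no ray satisfies $\gamma(s)\in K_s^\delta$ and $\gamma(t)\in\ov{D_t}$, then $R_tU(t,s)$ is compact on the subspace of data supported in $K_s^\delta$.
\end{lemma}

\begin{proof}
Let $z$ be a solution with such data. A ray through a point of $\{t\}\times\ov{\Omega_t}$ has $\gamma(s)\notin K_s^\delta$, so $z=0$ near $(s,\gamma(s))$. By (F3), $z$ is smooth in $\ov X$ near $\{t\}\times\ov{\Omega_t}$. By the closed graph theorem, $R_tU(t,s)$ is bounded from the given subspace to $H^2(\Omega_t)\times H^1(\Omega_t)$. Rellich's theorem concludes.
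\end{proof}

If \eqref{G} holds, then $\dist(\gamma(0),D_0)+\dist(\gamma(T),D_T)$ has a positive minimum on the compact set of rays with $\gamma(0)\in K_0^1$. So there is $\delta\in(0,T)$ such that
\begin{equation}\label{margin}
\text{no ray satisfies both }\gamma(0)\in K_0^\delta\text{ and }\gamma(T)\in K_T^\delta .
\end{equation}

\begin{proof}[Proof of Theorem \ref{general}]
Let $\mathcal Z$ be the space of finite energy solutions of the homogeneous Dirichlet problem in $X$, normed by $\|z[0]\|_{\mathcal E_0}$. It suffices to prove that
\[
L:\mathcal Z\to\mathcal H_0\times\mathcal H_T,\qquad Lz=(R_0z[0],R_Tz[T]),
\]
is onto, for then $y=z|_{Q_T}$ is the required solution.

For $t=0,T$, let $E_t:\mathcal H_t\to\mathcal E_t$ be a bounded extension operator whose values are supported in $K_t^\delta$. Define $M:\mathcal H_0\times\mathcal H_T\to\mathcal Z$ by $M(h,k)[0]=E_0h+U(0,T)E_Tk$. Then
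\[
LM(h,k)=(h,k)+\big(R_0U(0,T)E_Tk,\ R_TU(T,0)E_0h\big).
\]
By \eqref{margin} and Lemma \ref{compact}, $LM$ is a compact perturbation of the identity. Hence the range of $L$ is closed and of finite codimension.

Let $(\ell_0,\ell_T)$ be a pair of functionals which annihilates this range, and put
\[
\ell(z)=\ell_0(R_0z[0])=-\ell_T(R_Tz[T]).
\]
Let $I=(-1,T+1)$. For $f\in L^2(X_I)$, let $z_f^+$ and $z_f^-$ solve the Dirichlet problem with source $f$ and with zero data at $t=-1$ and at $t=T+1$ respectively. Then $z_f=z_f^+-z_f^-\in\mathcal Z$, and there is $w\in L^2(X_I)$ such that
\[
\int_{X_I}wf=\ell(z_f)\qquad\text{for all }f\in L^2(X_I).
\]

We check the hypotheses of Theorem \ref{unique}. If $f=\Box\phi$ for a test function $\phi$ vanishing on $\partial X$, then $z_f^\pm=\phi$ and $z_f=0$. So $w$ is a weak solution. If $f$ is supported where $|x|$ is large, or close to a point $(0,x)$ with $x\notin\ov{D_0}$, then $R_0z_f[0]=0$ by finite speed of propagation. If $f$ is supported close to a point $(T,x)$ with $x\notin\ov{D_T}$, then $R_Tz_f[T]=0$. In each case $\int wf=0$. Theorem \ref{unique} gives $w=0$.

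Finally, every $z\in\mathcal Z$ equals $z_f$ for $f=\Box(\eta z)\in L^2(X_I)$, where $\eta(t)$ is smooth, equal to $0$ near $-1$ and to $1$ near $T+1$. Thus $\ell=0$. Since $R_0$ and $R_T$ are onto, $\ell_0=\ell_T=0$. So $L$ is onto.
\end{proof}

To obtain \eqref{obs}, we must also estimate the waves which glide along the wall. Under (C1), a classical multiplier built on a pseudoconvex weight does this. For a solution $\phi$ as in Theorem \ref{main}(i), set
\[
\mathcal N(\phi)=\|\partial_\nu\phi\|_{L^2(\Gamma_T)}+\|\phi\|_{L^2(Q_T)} .
\]

\begin{lemma}\label{collar}
Assume {\rm(C1)}. Every $p_0\in\Gamma_T$ has a neighbourhood $W$ such that $\|\phi\|_{H^1(W\cap Q)}\le C\mathcal N(\phi)$.
\end{lemma}

\begin{proof}
By (F1) and density, we may assume that $\phi$ is smooth. By (C1) and compactness, for large $\lambda>0$ the form $-\rho''(\xi,\xi)+\lambda\,d\rho(\xi)^2$ at $p_0$ is positive for all $\xi\ne0$ with $\langle\xi,\xi\rangle=0$. Finsler's lemma \cite{Finsler} says that such a form becomes positive definite after adding $\mu\langle\xi,\xi\rangle$ for a suitable $\mu\in\R$. Let $\psi(p)=\rho(p)+\varepsilon|p-p_0|^2$ with $\varepsilon>0$ small. Then, for some $c>0$,
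\begin{equation}\label{pos}
-\psi''(\xi,\xi)+\lambda\,d\psi(\xi)^2+\mu\langle\xi,\xi\rangle\ge c|\xi|^2
\end{equation}
in a ball of centre $p_0$ and radius $2r$ contained in $X_{(0,T)}$. All integrals below are over the intersection of $Q$ with this ball.

Let $\chi_0\ge0$ be smooth and non-increasing, with $\chi_0(0)=1$ and $\chi_0(s)=0$ for $s\ge\varepsilon r^2$. Set $\chi(s)=e^{-\lambda s}\chi_0(s)$, so that $-\chi'\ge\lambda\chi$. In $\ov D$, the field $Y=\chi(\psi)\nabla\psi$ vanishes for $|p-p_0|\ge r$. Since $\Box\phi=0$,
\[
\dv\Big((Y\phi)\nabla\phi-\tfrac12\langle\nabla\phi,\nabla\phi\rangle Y\Big)
=\chi'(\psi)\,d\psi(\nabla\phi)^2+\chi(\psi)\,\psi''(\nabla\phi,\nabla\phi)-\tfrac12(\dv Y)\langle\nabla\phi,\nabla\phi\rangle .
\]
On $\Gamma$ we have $|\nabla\phi|\le C|\partial_\nu\phi|$, because $\phi=0$ there and $\Gamma$ is non-characteristic. Integrating the identity and using \eqref{pos} with $\xi=\nabla\phi$, we get
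\[
c\int\chi(\psi)|\nabla\phi|^2\le C\|\partial_\nu\phi\|_{L^2(\Gamma_T)}^2+\int k\,\langle\nabla\phi,\nabla\phi\rangle,\qquad k=\mu\chi(\psi)-\tfrac12\dv Y .
\]
Now $2\langle\nabla\phi,\nabla\phi\rangle=\Box(\phi^2)$, and $\phi^2$ vanishes to second order on $\Gamma$. So the last integral equals $\frac12\int(\Box k)\phi^2$. As $\chi(\psi)\ge1/2$ near $p_0$, the lemma follows.
\end{proof}

\begin{proposition}\label{observ}
If {\rm(C1)} and \eqref{G} hold, then \eqref{obs} holds, and system \eqref{control} is exactly controllable at time $T$ in $L^2\times H^{-1}$.
\end{proposition}

\begin{proof}
Take $\delta$ as in \eqref{margin}, and let $t_1=\delta/2$ and $t_2=T-\delta/2$. Both the rays and the flow of $V$ have speed at most one. So $\gamma(t_1)\in\ov{D_{t_1}}$ implies $\gamma(0)\in K_0^\delta$, and $\gamma(t_2)\in\ov{D_{t_2}}$ implies $\gamma(T)\in K_T^\delta$. Hence \eqref{G} holds with $(t_1,t_2)$ in place of $(0,T)$. Below, norms without subscript are $H^1\times L^2$ norms.

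\textbf{Step 1: an estimate with a compact remainder.} By Lemma \ref{collar} and compactness, there is a neighbourhood $W$ of $\Gamma\cap\{t_1/2\le t\le t_2\}$ with $\|\phi\|_{H^1(W\cap Q)}\le C\mathcal N(\phi)$. Choose a smooth function $\zeta$ on $\ov D\cap\{t_1/2\le t\le t_2\}$ which vanishes near $\Gamma$, with $1-\zeta$ supported in $W$. Choose a smooth $\eta(t)$ equal to $0$ near $t_1/2$ and to $1$ for $t\ge t_1$.

The function $\eta(1-\zeta)\phi$ solves the Dirichlet problem in $Q$, with zero data at $t_1/2$ and a source of $L^2$ norm at most $C\mathcal N(\phi)$. Therefore
\[
\|((1-\zeta)\phi)[t_2]\|\le C\mathcal N(\phi).
\]
The function $\zeta\phi$, extended by zero, solves the Dirichlet problem in $X$ for $t_1<t<t_2$, with a source obeying the same bound. Therefore
\[
\|(\zeta\phi)[t_2]\|\le\|R_{t_2}U(t_2,t_1)(\zeta\phi)[t_1]\|+C\mathcal N(\phi).
\]
We add these estimates and use $\|\phi[0]\|\le C\|\phi[t_2]\|$. This gives
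\begin{equation}\label{weak}
\|\phi[0]\|\le C\|\partial_\nu\phi\|_{L^2(\Gamma_T)}+C\|\mathcal K\phi[0]\|_{\mathcal H_{t_2}\times L^2(Q_T)},
\end{equation}
where $\mathcal K\phi[0]=\big(R_{t_2}U(t_2,t_1)(\zeta\phi)[t_1],\phi\big)$. The operator $\mathcal K$ is compact by Lemma \ref{compact} and Rellich's theorem.

\textbf{Step 2: removal of the remainder.} If \eqref{obs} fails, there are solutions $\phi_j$ with $\|\phi_j[0]\|=1$ and $\partial_\nu\phi_j\to0$ in $L^2(\Gamma_T)$. By \eqref{weak}, a subsequence of $\phi_j[0]$ is Cauchy. Its limit gives a solution $\phi\ne0$ with $\partial_\nu\phi=0$ on $\Gamma_T$. By Green's formula, the extension of $\phi$ by zero outside $D$ is a weak solution in $X_{(0,T)}$. Theorem \ref{unique}, applied between the times $t_1$ and $t_2$ with $I=(0,T)$, gives $\phi=0$. This contradiction proves \eqref{obs}.

\textbf{Step 3: duality.} By \eqref{obs} and (F1), the map $\phi[T]\mapsto\partial_\nu\phi$ is bounded below, so its adjoint is onto. By \eqref{transp} with zero initial state, this adjoint is $u\mapsto(y_t(T),-y(T))$. Exact controllability follows by linearity.
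\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Outside $\ov D$, a ray follows a light line. So by (C2), a ray which leaves $\ov D$ never returns to it.

(i) If $T>T^*$, every ray with $\gamma(0)\in\ov{D_0}$ has left $\ov D$ by time $T$. Hence \eqref{G} holds, and we apply Theorem \ref{general} and Proposition \ref{observ}.

(ii) A ray which stays in $\ov D$ during a time interval cannot meet $\Gamma$ at an interior time of that interval. Indeed, $\rho$ would have a local minimum there along a light line tangent to $\Gamma$, contrary to (C1).

If $T<T^*$, some ray $\gamma_{(0,x),v}$ with $x\in\ov{\Omega_0}$ stays in $\ov D$ beyond time $T$. It is then in the open set $D_T$ at time $T$. By (F2), the same is true of $\gamma=\gamma_{(0,x'),v}$ for $x'\in\Omega_0$ close to $x$. This ray lies in $D$ at times $0$ and $T$. It therefore stays in $\ov D$ in between, and hence in $D$. Proposition \ref{necessary} applies.
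\end{proof}

\subsection{Proof of the one-dimensional theorem}

We parametrize the solutions by their derivative at the uncontrolled endpoint. This is a form of the classical exchange of the roles of $t$ and $x$; see for instance \cite{Zuazua}.

Set $\beta=1$ for $t<0$, and let $b=\beta^-\circ(\beta^+)^{-1}$, an increasing bi-Lipschitz map of $\R$. In the coordinates $r=t-x$, $s=b(t+x)$, the curve $x=\beta(t)$ is the diagonal $r=s$. The equation becomes $y_{rs}=\tilde g(r,s,y,y_r,y_s)$, where $\tilde g$ has the same properties as $g$. We set $\tilde g=0$ outside $Q_T$. For an interval $J$, let $\triangle(J)=\{(r,s)\in J^2:s<r\}$, and put
\[
J_0=(b(0),0),\qquad J_T=\big(b(\alpha^+(T)),\alpha^-(T)\big),\qquad J=(b(0),\alpha^-(T)).
\]
Then $Q_T\subset\triangle(J)$. The initial segment joins the diagonal side of $\triangle(J_0)$ to the opposite vertex, and the final segment does the same in $\triangle(J_T)$.

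For $F\in L^2(J)$ and $h\in L^2(\triangle(J))$, consider
\begin{equation}\label{dalembert}
y(r,s)=\int_s^rF-\iint_{\triangle((s,r))}h .
\end{equation}
This function vanishes on the diagonal and satisfies $y_{rs}=h$, with
\[
y_r=F(r)-\int_s^rh(r,s')\,ds',\qquad y_s=-F(s)+\int_s^rh(r',s)\,dr' .
\]
These derivatives are dominated by $L^2$ functions of $r$ alone and of $s$ alone. So $y$ has finite energy, and its trace on $x=\alpha(t)$ is in $H^1(0,T)$. Conversely, by d'Alembert's formula and the boundary condition at $\beta$, every finite energy solution in $Q_T$ has the form \eqref{dalembert}, with $h=y_{rs}$ extended by zero and a unique $F\in L^2(J)$.

Given $F$, the equation $h=\tilde g(r,s,y,y_r,y_s)$ has exactly one solution. Indeed, use the $L^2$ norm with weight $e^{-\lambda(r-s)}$. By Young's inequality, integration from the diagonal along a characteristic has norm $O(1/\lambda)$, so we get a contraction for large $\lambda$. The same argument on a smaller triangle shows that the solution in $\triangle(J')$ depends only on $F|_{J'}$.

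Next, the map from $F|_{J_0}\in L^2(J_0)$ to the initial state is a bijection onto the energy space. For $\tau\in J_0$, the broken characteristic $\{r=\tau\}\cup\{s=\tau\}$ of $\triangle(J_0)$ meets the initial segment exactly once. On it, consider the function equal to $y_r$ on the first part and to $-y_s$ on the second. For almost every $\tau$ this function is continuous, has derivative $\pm h$, and equals $F(\tau)$ at the corner. Prescribing the initial state amounts to prescribing its value at the crossing point, as an arbitrary function of $\tau$ in $L^2(J_0)$. Then $y_r$, $y_s$ and $y$ are recovered from $h$ by integrating from the initial segment along the broken characteristics, on which $t$ is a bi-Lipschitz parameter. With the weight $e^{-\lambda|t|}$, the equation for $h$ is again a contraction. So each initial state comes from exactly one $F|_{J_0}$. In the same way, the final states correspond bijectively to the restrictions $F|_{J_T}$.

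Two states can thus be joined exactly when the corresponding functions agree on $J_0\cap J_T$. This is always possible if, and only if, $J_0\cap J_T=\varnothing$. That condition reads $b(\alpha^+(T))\ge0$, that is, $T\ge T^*$. For $T=T^*$ the two intervals cover $J$ up to one point, so $F$ and the control are unique. This proves Theorem \ref{oned}. \qed

\section{Further remarks and open questions}

\begin{itemize}
\item At $T=T^*$ with $n\ge2$, the sets $\mathcal A$ and $\mathcal B$ touch. Lemmas \ref{lift} and \ref{compact} then no longer apply, and we do not know whether controllability holds.

\item If the wall is not convex along light lines, a ray may leave $D$ and come back, and \eqref{G} can be stronger than the geometric control condition. We do not know whether the latter is sufficient in that case, or when the control acts on only a part of the wall.

\item Section \ref{construction} uses the equation only through Holmgren's theorem. This is why our results for $n\ge2$, unlike those of \cite{Shao}, do not allow arbitrary time-dependent lower order terms. It would be interesting to know which obstacles allow them.

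\item Feedback stabilization, which is studied in \cite{Mokhtari} for $n=1$, is not treated here. An extension to higher dimensions would have to balance the loss of energy at the wall against the work done by the moving obstacle over an infinite time.
\end{itemize}

\end{document}
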